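# THE COST OF MAKING A MARKOV DISTRIBUTION CONDITIONALLY SPECIFIED

Claude

*Autonomous unpublished manuscript*

A Markov distribution with zeros need not be determined by its single-site conditional distributions. We ask how many values its variables must be given in order to repair this without changing the graph. On a connected graph a repair exists exactly for the locally Markov distributions. For bounded degree, the number of values needed is polynomially related to the size of a register machine that evaluates the distribution. On the square lattice with $n$ sites and $q\ge4$ original values, the worst case is $q+1$ for factorizing distributions, unbounded but at most polynomial for their limits, $2^{\Theta(\sqrt n)}$ for globally Markov distributions, and $\Theta((q^{n/2}/n)^{1/5})$ for locally Markov distributions.

*Keywords:* graphical model, Markov properties, dependency network, Gibbs sampler, auxiliary states, storage code

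*Classification:* 60E05, 62H22, 68Q15

## 1. INTRODUCTION

An undirected graph $\mathcal G$ gives rise to several models for finite random variables. Following Lauritzen [7, Ch. 3], we write

- $\mathcal M_F(\mathcal G)$ for the products of non-negative clique potentials,
- $\mathcal M_E(\mathcal G)$ for the closure of the strictly positive part of $\mathcal M_F(\mathcal G)$,
- $\mathcal M_G(\mathcal G)$, $\mathcal M_L(\mathcal G)$ and $\mathcal M_P(\mathcal G)$ for the globally, locally and pairwise Markov distributions.

These models form a chain:
$$\mathcal M_F(\mathcal G)\subseteq\mathcal M_E(\mathcal G)\subseteq\mathcal M_G(\mathcal G)\subseteq\mathcal M_L(\mathcal G)\subseteq\mathcal M_P(\mathcal G).$$

Heckerman, Meek and Richardson [6] add the *conditionally specified* model $\mathcal M_C(\mathcal G)$, whose members can be recovered from their conditionals by single-site Gibbs sampling. Two of their examples use a device that brings a locally Markov distribution $P$ into this model. A binary variable $T$ is joined to every vertex, and the old variables follow $P$ when $T=1$ and are uniform when $T=0$. The device gives up the locality of the graph, since the conditional distribution of $T$ involves all the other variables.

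In this paper we keep the graph and add *values* instead. We look for a member of $\mathcal M_C(\mathcal G)$ that equals $P$ conditionally on no new value being used. The least number of values per variable that permits this is the *cost* $\kappa(P)$. For a model $\mathcal M$, let $\kappa(\mathcal M)$ be the supremum of the costs of its members.

We show that every locally Markov distribution on a connected graph has finite cost, and we characterize that cost up to polynomials when the degree is bounded (Theorem 2.4). We then show that the five models have five different rates of growth.

**Theorem 1.1.** Let $\Lambda$ be the $m\times m$ square lattice, let $n=m^2$, and let each variable have $q\ge4$ values. For fixed $q$ and $m\to\infty$, the costs are as follows.

| Model $\mathcal M$ | Cost $\kappa(\mathcal M)$ | Section |
|---|---|---|
| $\mathcal M_F(\Lambda)$ | $q+1$ | 3.1 |
| $\mathcal M_E(\Lambda)$ | between $\Omega((\log n)^{1/5})$ and $n^{O(1)}$ | 3.2 |
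| $\mathcal M_G(\Lambda)$ | $2^{\Theta(\sqrt n)}$ | 3.3 |
| $\mathcal M_L(\Lambda)$ | $\Theta\big((q^{n/2}/n)^{1/5}\big)$ | 3.4 |
| $\mathcal M_P(\Lambda)$ | $\infty$ | 3.5 |

The lower bounds for $\mathcal M_G$ and $\mathcal M_L$ still hold if $P$ need only be reproduced within total variation distance $1/16$.

We know of no earlier study of this cost, but several of our tools have precedents. Sheehan and Thomas [14] make a Gibbs sampler irreducible by admitting illegal configurations and discarding them afterwards; their method starts from a factorization. Chandgotia and Meyerovitch [2, Proposition 3.5] observe that connectivity under single-site changes limits the number of parameters of a Markov field, and our lower bounds build on that observation. Wrochna [15] simulates Turing machines by single-site changes on a path, using the fact that a deterministic computation may safely be traversed in both directions [8]. Emerson [4] proves that compatibility of conditionals given by circuits is PSPACE-complete. These last results concern decision problems. Here the graph and every probability are prescribed, and the simulation must be economical enough to meet a lower bound within a constant factor.

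## 2. NOTATION AND DEFINITIONS

This section defines the cost and develops the tools for bounding it.

Throughout, $\mathcal G=(\mathbf V,\mathbf E)$ is connected, with $n\ge2$ vertices and maximum degree $\Delta$. The neighbors of $v$ form the set $\mathrm{ne}(v)$, and $\mathrm{cl}(v)=\mathrm{ne}(v)\cup\{v\}$. The original state space is $\mathcal X=\{0,\dots,q-1\}^{\mathbf V}$, where $q\ge2$.

Let $\mathcal Y=\prod_v\mathcal Y_v$ be a finite product space. A *$v$-line* is a maximal set of configurations that agree off $v$. Its *context* is their common restriction to $\mathrm{ne}(v)$. A function $W\ge0$ on $\mathcal Y$ is *locally Markov* if, for each $v$ and each context $c$, there is a function $g_{v,c}\ge0$ on $\mathcal Y_v$ such that $W$ is a multiple of $g_{v,c}$ on every $v$-line with context $c$. For distributions this is the usual local Markov property. It is preserved by restriction to a product subset, by composition with coordinatewise maps, and by multiplication by a non-negative clique potential.

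The *Hamming graph* of a distribution joins two points of its support when they differ at exactly one vertex. By [6, Theorem 2.7], $\mathcal M_C(\mathcal G)$ consists of the locally Markov distributions whose Hamming graph is connected. We use only this description.

A distribution $R$ on $\mathcal Y$ is an *extension* of a distribution $P$ on $\mathcal X$ if
$$\mathcal X\subseteq\mathcal Y,\qquad R(\mathcal X)>0,\qquad R(\,\cdot\mid\mathcal X)=P.$$
Values other than $0,\dots,q-1$ are *auxiliary*. The cost $\kappa(P)$ is the minimum of $\max_v|\mathcal Y_v|$ over extensions $R\in\mathcal M_C(\mathcal G)$, and is infinite if there are none.

**Proposition 2.1.** If $\kappa(P)<\infty$, then $P\in\mathcal M_L(\mathcal G)$, and the cost is attained by extensions with $R(\mathcal X)$ arbitrarily close to one.

*Proof.* For the first claim, restrict an extension to $\mathcal X$. For the second, multiply it by a small $\epsilon>0$ for each auxiliary coordinate and normalize. □

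Our lower bounds come from counting. Any extension with at most $Q$ values per variable can be regarded as a distribution on $\{0,\dots,Q-1\}^{\mathbf V}$.

**Lemma 2.2.** Let $Q\ge q$ and $D=nQ^{\Delta+1}$. Consider the distributions $R\in\mathcal M_C(\mathcal G)$ on $\{0,\dots,Q-1\}^{\mathbf V}$.

(a) They have at most $2^{2D}$ different supports.

(b) Let $C\subseteq\mathcal X$ with $|C|\ge100(D+1)$. Then the uniform distribution on some non-empty $A\subseteq C$ has total variation distance greater than $1/16$ from every $R(\,\cdot\mid\mathcal X)$.

*Proof.* (a) Suppose $R(y)>0$ and $y'$ differs from $y$ only at $v$. The local Markov property gives
$$R(y')/R(y)=R(y'_{\mathrm{cl}(v)})/R(y_{\mathrm{cl}(v)}).\tag{1}$$
Since the support is connected, it is determined by one of its points together with the list of patterns on the sets $\mathrm{cl}(v)$ that have positive probability. There are at most $Q^n2^D\le2^{2D}$ choices.

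(b) Put $M=|C|$, and let $H$ be the binary entropy function. Fix a support $S$ and a point $y^\circ\in S$. Applying (1) along a fixed path writes $\log R(y)-\log R(y^\circ)$, for each $y\in S$, as a linear form in at most $D$ log-marginals. The forms do not depend on $R$.

As $R$ varies with support $S$ and $\tau$ varies over $(0,\infty)$, the *level sets* $\{x\in C:R(x)>\tau\}$ therefore form a class of Vapnik–Chervonenkis dimension at most $D+1$. By Sauer's lemma [13], the class has at most $\sum_{i\le D+1}\binom Mi\le2^{H(0.01)M}$ members.

Suppose that $R(\,\cdot\mid\mathcal X)$ is within $1/16$ of the uniform distribution on $A$. Let $A'$ be the level set with $\tau=R(\mathcal X)/(2|A|)$. Each point of $A\triangle A'$ contributes at least $1/(2|A|)$ to an $\ell_1$ distance of at most $1/8$, so $|A\triangle A'|\le M/4$. By (a), the number of such sets $A$ is at most
$$2^{(0.02+H(0.01)+H(0.25))M}<2^{0.92M}<2^M-1.\qquad\square$$

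Consequently, if a model $\mathcal M$ contains every distribution supported in $C$, then
$$\kappa(\mathcal M)\ge\big(|C|/(200n)\big)^{1/(\Delta+1)},\tag{2}$$
and the same bound holds when an error of $1/16$ is allowed.

For the upper bounds we replace the vertex $T$ by a token that travels through the graph. Replace each edge by two opposite arcs, and fix an Euler tour $a_1,\dots,a_L$ of these arcs, starting and ending at a *root* $r$. Each arc has a finite set of *messages*, including a special message $\checkmark$.

A *stage* $\xi$ gives each arc a *label*, consisting of a *stamp* in $\{0,1,2\}$ and a message. Two conditions are imposed.

- Along the tour the stamps read $1^t0^{L-t}$, $2^t1^{L-t}$ or $1^t2^{L-t}$ for some $0\le t<L$.
- A message with stamp $0$ belongs to $\{0,\dots,q-1\}$ if its arc is the last arc of the tour leaving some vertex. Otherwise it is a fixed blank.

The stages with all stamps $0$ thus correspond bijectively to the points $x\in\mathcal X$. We call them *initial* and denote them by $\xi^x$.

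We call $a_{t+1}$ the *current arc*, its tail the *holder*, and $a_t$ the *previous arc*, with $a_0=a_L$. Let $\xi_v$ be the restriction of $\xi$ to the arcs incident with $v$. Let $\xi_{[v]}$ be its restriction to the arcs incident with a neighbor of $v$; this includes $\xi_v$.

As in Dijkstra's token ring [3], $a_1$ is current exactly when $a_L$ and $a_1$ have equal stamps, and $a_{i+1}$ is current exactly when $a_i$ and $a_{i+1}$ have different stamps ($1\le i<L$). Hence $\xi_v$ reveals whether $v$ is the holder and, if so, which arcs are current and previous.

A *token program* specifies the following for each stage $\xi$ with holder $v$.

- A new message for the current arc, depending only on $\xi_v$. Writing this message and changing the arc's stamp by $0\mapsto1$, $1\mapsto2$, $2\mapsto1$ gives the next stage $\xi^+$.
- A *note* $\nu(\xi)$, depending only on $\xi_{[v]}$. Notes will be empty until Section 3.4.
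- A *multiplier* $\theta(\xi)\ge0$, depending only on $\xi_{[v]}$ and $\nu(\xi^+)$.

A stage is *accepting* if its previous arc carries $\checkmark$. At such a stage we require the new message to be $\checkmark$ and the multiplier to be $1$. Every run that accepts therefore reaches the stage $\omega$ whose labels are all $(1,\checkmark)$.

Let $\mathrm{val}(\xi)$ be the product of the multipliers along the run from $\xi$ if that run accepts, and $0$ otherwise. Then
$$\mathrm{val}(\xi)=\theta(\xi)\,\mathrm{val}(\xi^+).\tag{3}$$
The program *evaluates* $P$ if $\mathrm{val}(\xi^x)=P(x)$ for all $x\in\mathcal X$. It has *width* at most $J$ if, for each $v$, the restriction $\xi_v$ takes at most $J$ values, and so does the pair $(\xi_v,\nu(\xi))$ over the stages with holder $v$.

**Theorem 2.3.** If $P\in\mathcal M_L(\mathcal G)$ is evaluated by a token program of width at most $J$, then $\kappa(P)\le q+3J$.

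*Proof.* Give $v$ the auxiliary values $\xi_v$, which we call *plain*. For the stages with holder $v$, also give it the *flagged* values $(\xi_v,\mathrm{in},\nu(\xi))$ and $(\xi_v,\mathrm{out})$.

For each stage $\xi$, with current arc $(v,u)$, list the following three configurations and give each the weight $\mathrm{val}(\xi)$.

| | at $v$ | at $u$ | at any other $w$ |
|---|---|---|---|
| $y^1(\xi)$ | $(\xi_v,\mathrm{in},\nu(\xi))$ | $\xi_u$ | $\xi_w$ |
| $y^2(\xi)$ | $(\xi_v,\mathrm{out})$ | $\xi_u$ | $\xi_w$ |
| $y^3(\xi)$ | $(\xi_v,\mathrm{out})$ | $(\xi^+_u,\mathrm{in},\nu(\xi^+))$ | $\xi_w$ |

Next fix a spanning tree rooted at $r$. Let $x\in\mathcal X$, and let $U\subseteq\mathbf V\setminus\{r\}$ contain the children of each of its members. List the configuration $y^0(x,U)$ that equals $\xi^x_w$ at $w\in U$ and $x_w$ elsewhere, and give it the weight $P(x)$.

The listed configurations are distinct. Give all others weight zero, and call the resulting function $W$. It equals $P$ on $\mathcal X$. We show that its normalization lies in $\mathcal M_C(\mathcal G)$.

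*Connectedness.* If $\mathrm{val}(\xi)>0$, then by (3) the configurations
$$y^1(\xi),\ y^2(\xi),\ y^3(\xi),\ y^1(\xi^+)$$
form a path in the Hamming graph. Continuing in this way leads to $y^1(\omega)$. If $P(x)>0$, we can pass from $y^0(x,U)$ to $y^0(x,\mathbf V\setminus\{r\})$ by adding one vertex at a time, children first. A change at $r$ then gives $y^1(\xi^x)$, whose weight is also $P(x)$.

*Local Markov property.* Fix a vertex $w$ and a context $c$ that occurs in a listed configuration.

Suppose first that $c$ contains an original value. On the lines with this context, $W$ agrees with the function $W^0$ obtained by keeping only the configurations $y^0(x,U)$. An original value, or a plain value with all stamps $0$, determines the coordinate $x_v$ of its own vertex. Write this coordinatewise map as $\pi$, extending it arbitrarily to the other values. Then $W^0$ is $P\circ\pi$ times the indicators of these conditions:

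- each value is original or is plain with all stamps $0$, and the value at $r$ is original;
- a child of a vertex with a plain value has a plain value;
- if $(v,u)$ is the last arc leaving $v$ and $y_u$ is plain, then $y_u$ shows the message $\pi(y)_v$ on that arc.

Each condition concerns one vertex or one edge. So $W^0$ is locally Markov, and it supplies $g_{w,c}$.

Now suppose that all values in $c$ are auxiliary. Let $\gamma$ be the labeling of the arcs incident with $w$ that is shown by their other endpoints. The context places $w$ in one of four cases.

1. A neighbor is flagged "out", and its current arc points to $w$.
2. A neighbor is flagged "in", and its previous arc comes from $w$.
3. Neither holds, and $\gamma$ says that $w$ is the holder.
4. None of the above holds.

If $\xi$ has current arc $(v,u)$ and previous arc $(p,v)$, the cases occur as follows.

| | Case 1 | Case 2 | Case 3 | Case 4 |
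|---|---|---|---|---|
| $y^1(\xi)$ | none | $p$ | $v$ | all others |
| $y^2(\xi)$ | $u$ | none | $v$ | all others |
| $y^3(\xi)$ | $u$ | $v$ | none | all others |

In $y^0(x,U)$, our assumption means that $\mathrm{ne}(w)\subseteq U$. If $w=r$, then $U=\mathbf V\setminus\{r\}$ and Case 3 holds. If $w\ne r$, then the parent of $w$ is in $U$, so $w\in U$ and Case 4 holds.

Consider a $w$-line with context $c$ that contains a listed configuration. Every arc has an endpoint other than $w$, so in Cases 1–3 the coordinates off $w$ display a unique stage $\eta$. The context displays $\eta_{[w]}$.

In Case 1 the listed points of the line are $y^2(\eta)$ and $y^3(\eta)$, and their weights are equal. The holder is a neighbor of $w$, so $c$ determines the new message. It therefore determines $\eta^+_{[w]}$ and $\nu(\eta^+)$, and hence both values at $w$.

In Case 2 the listed points are $y^1(\eta)$ and the configurations $y^3(\xi)$ with $\xi^+=\eta$. Their values at $w$ are $\eta_w$ and $(\xi_w,\mathrm{out})$. By (3), their weights are $\mathrm{val}(\eta)$ times $1$ and $\theta(\xi)$, respectively. Such a stage $\xi$ differs from $\eta$ only on the previous arc $a$ of $\eta$. If $a\ne a_L$, the old stamp of $a$ must equal the stamp of the current arc of $\eta$. If $a=a_L$, it may be any stamp whose successor is the present one. The old message may be any that is allowed with this stamp and makes $w$ write the present message. All these conditions can be checked from $\eta_{[w]}$. The context also displays $\nu(\eta)$, so it determines each $\theta(\xi)$.

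In Case 3 the listed points are $y^1(\eta)$ and $y^2(\eta)$, together with $y^0(x,\mathbf V\setminus\{r\})$ if $\eta=\xi^x$. The latter happens exactly when the previous arc has stamp $0$. The weights are equal, and $\eta_{[w]}$ determines the values at $w$.

In Case 4 the value at $w$ must be the plain value $\gamma$.

In every case the restriction of $W$ to the line is a multiple of a function determined by $c$. □

Token programs are easier to describe in terms of registers. Let each message other than $\checkmark$ with a non-zero stamp contain the state of a *token* and the *register* of its sender. The holder $v$ reads the token from the previous arc, interpreting stamp $0$ as the start state. It reads its own register from the cyclically preceding arc that leaves $v$; on its first departure this arc carries $x_v$. From its incoming arcs it reads the registers last reported by its neighbors. Behavior that we leave unspecified, on stages not reached from an initial stage, is arbitrary subject to the rule for $\checkmark$.

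We can now compare the cost with a quantity that does not involve the edges of $\mathcal G$. An *$s$-machine* has at most $s$ control states, including a start state and a halting state. It has $n$ registers with at most $s$ values each, which initially hold $x$. Each non-halting state designates a register. Depending on the state and the value of that register, the machine overwrites the register, charges a non-negative real multiplier, and changes state. It *evaluates* $P$ if the product of the multipliers is always $P(x)$, an infinite run counting as zero. Let $\sigma(P)$ be the least $s\ge\max(n,q)$ for which such a machine exists. A decision tree shows that $\sigma(P)\le q^n$.

**Theorem 2.4.** The cost $\kappa(P)$ is finite if and only if $P\in\mathcal M_L(\mathcal G)$. In that case
$$\kappa(P)\le\sigma(P)^{10\Delta}\qquad\text{and}\qquad\sigma(P)\le(n\,\kappa(P))^{O(\Delta)}.$$

*Proof.* Necessity is Proposition 2.1. Let $P\in\mathcal M_L(\mathcal G)$ be evaluated by an $s$-machine with $s=\sigma(P)$. Let the token carry the control state and execute each instruction when it reaches the designated vertex. When the machine halts, send $\checkmark$. An arc has at most $2(s^2+1)+q\le s^4$ labels, so the width is at most $s^{8\Delta}$. Theorem 2.3 gives the first inequality.

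For the second, let $R\in\mathcal M_C(\mathcal G)$ be an extension with $Q=\kappa(P)$ values per variable, and fix $y^\circ$ in its support. Join two points of $\mathcal Y$ if they differ at a single vertex $v$ and both of their patterns on $\mathrm{cl}(v)$ have positive probability. By (1), the component of $y^\circ$ in this graph is the support of $R$.

Reingold [11, Section 5] gives a deterministic algorithm, using work space logarithmic in the size of an undirected graph, that decides whether two vertices are connected and, if they are, outputs a walk between them. Apply it to $y^\circ$ and $x$, recomputing adjacencies as needed. If there is no walk, charge $0$. Otherwise charge $R(y^\circ)/R(\mathcal X)$ and the ratio (1) for each step of the walk. The product is $P(x)$.

This uses $O(n\log Q)$ bits of work space, which fit beside $x$ in registers with $Q^{O(1)}$ values. The fixed tables, the head positions and the local patterns being looked up require $(nQ)^{O(\Delta)}$ control states. □

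## 3. COMPARING THE COSTS OF THE MODELS

We now prove Theorem 1.1, one model at a time. The examples that give lower bounds are labeled (E1)–(E5). Implied constants may depend on $q$. When $q\ge4$, we identify four of the original values with the pairs in $\{0,1\}^2$.

### 3.1. $\kappa(\mathcal M_F(\mathcal G))=q+1$

Here the familiar notion of a safe symbol [2, Section 3.1] suffices. Add one value $*$, and let each clique potential equal $1$ whenever one of its arguments is $*$. The normalized product is a locally Markov extension. Changing a coordinate to $*$ preserves positivity, so every point of the support is connected to $(*,\dots,*)$.

**(E1)** The uniform distribution on the $q$ constant configurations.

This distribution factorizes and has a disconnected Hamming graph. Its cost therefore exceeds $q$.

### 3.2. $\Omega((\log n)^{1/5})\le\kappa(\mathcal M_E(\Lambda))\le n^{O(1)}$

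The upper bound uses the standard description of limits of log-linear distributions (see [5]), which we derive in the form needed. Let $\phi(x)\in\{0,1\}^d$, with $d\le2nq^2$, indicate the pair of values that $x$ takes on each edge. A member $P$ of $\mathcal M_E(\Lambda)$ is a limit of distributions $\exp\langle\lambda_k,\phi(x)\rangle$.

Let $Z$ be the span of the vectors $\phi(x)$ with $P(x)>0$. The inner products of $\lambda_k$ with these vectors converge, so the orthogonal projections of $\lambda_k$ onto $Z$ converge to some $\lambda$. Hence
$$P(x)=I(\phi(x)\in Z)\exp\langle\lambda,\phi(x)\rangle,$$
where $I$ denotes an indicator.

By Cramer's rule, $Z$ is the common kernel of at most $d$ linear forms with integer coefficients of absolute value at most $d!$. At $\phi(x)$ such a form has absolute value at most $d\cdot d!<2^{d^2}$. It therefore vanishes exactly when it is divisible by each of the first $d^2$ primes. A machine with $n^{O(1)}$ states can make these tests in turn and then charge the edge factors. Theorem 2.4 gives $\kappa(P)\le n^{O(1)}$.

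For the lower bound we exhibit $2^{\Omega(n\log n)}$ supports. General $0/1$-polytopes can have superexponentially many faces [1], but we need this for the marginal polytope of the lattice itself.

**(E2)** Let $h=\lfloor\log_2m\rfloor-1$. Form $\lfloor m/h\rfloor$ disjoint strips of $h$ consecutive rows, and fix all remaining sites at one value. In each strip reserve one column $j(\zeta)$ for every $\zeta\in\{0,1\}^h$. To each other column $j$ of the strip assign an affine function $\ell_j$ with no zero on $\{0,1\}^h$. Independently in each strip, draw $z\in\{0,1\}^h$ uniformly and give site $(i,j)$ the value $(z_i,e_j)$, where
$$e_{j(\zeta)}=I(z=\zeta),\qquad e_j=I(\ell_j(z)>0)\ \text{ for unreserved }j.\tag{4}$$

We claim that this distribution lies in $\mathcal M_E(\Lambda)$. In one strip, consider all arrays $(z_i,e_j)$ in which $e_{j(\zeta)}=1$ implies $z=\zeta$. They are described by constraints on edges and sites: first coordinates agree along rows, second coordinates agree along columns, and site $(i,j(\zeta))$ avoids the value $(1-\zeta_i,1)$.

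Put $g(z)=\sum_j\max(\ell_j(z),0)$, choose $K>\max g$, and define the score
$$\sum_{j\text{ unreserved}}e_j\,\ell_j(z)+\sum_\zeta e_{j(\zeta)}\,(K-g(\zeta)).$$
The score is a sum of single-site functions. On the constrained arrays it is at most $K$, with equality exactly when (4) holds. Weighting these arrays by $\exp(\beta\cdot\text{score})$ in every strip gives members of $\mathcal M_F(\Lambda)$ that converge to (E2) as $\beta\to\infty$. Since $\mathcal M_E(\Lambda)$ is closed, the claim follows.

The support of (E2) determines each threshold function $I(\ell_j>0)$. For large $h$ there are at least $2^{h(h-1)/2}$ threshold functions of $h$ Boolean variables [16]. Each strip has at least $m/2$ unreserved columns, so we obtain $2^{\Omega(n\log n)}$ supports. Distributions with different supports have extensions with different supports. Lemma 2.2(a) now gives
$$2n\,\kappa(\mathcal M_E(\Lambda))^5=\Omega(n\log n).$$

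### 3.3. $\kappa(\mathcal M_G(\Lambda))=2^{\Theta(\sqrt n)}$

Number the sites row by row. The $m$ sites before site $i$ separate it from all earlier sites. A globally Markov distribution thus satisfies
$$P(x)=\prod_{i=1}^nP(x_i\mid x_{i-m},\dots,x_{i-1}),$$
where non-positive indices are omitted and conditionals on null events are arbitrary. A machine that remembers its position and the last $m$ values evaluates this product with at most $nq^m+1$ states. Theorem 2.4 gives $\kappa(P)\le2^{O(m)}$.

**(E3)** Any distribution supported in $C=\{x^a:a\in\{0,1\}^m\}$, where $x^a$ has the value $(a_i,a_j)$ at site $(i,j)$.

Two distinct points $x^a$ and $x^{a'}$ differ exactly on the union of the rows and columns whose index $i$ satisfies $a_i\ne a'_i$. This set is connected.

Let $(\mathbf A,\mathbf S,\mathbf B)$ be a partition of the sites with no edge between $\mathbf A$ and $\mathbf B$. Two points of $C$ that agree on $\mathbf S$ can then differ in only one of $\mathbf A$ and $\mathbf B$. Among points that agree on $\mathbf S$, it cannot happen that $x'$ differs from $x$ in $\mathbf A$ and $x''$ differs from $x$ in $\mathbf B$, because $x'$ and $x''$ would differ in both. So, given $X_{\mathbf S}$, one of $X_{\mathbf A}$ and $X_{\mathbf B}$ is constant.

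Hence (E3) is globally Markov, and (2) gives $\kappa(\mathcal M_G(\Lambda))\ge(2^m/(200n))^{1/5}$.

### 3.4. $\kappa(\mathcal M_L(\Lambda))=\Theta((q^{n/2}/n)^{1/5})$

We prove a more general statement, valid for all $q\ge2$.

A set $C\subseteq\mathcal X$ is a *storage code* if, on $C$, each $x_v$ is a function of $x_{\mathrm{ne}(v)}$. Let $N$ be the largest size of such a set. The number $\log_qN$ is the guessing number of Riis [12] and the storage capacity of Mazumdar [9].

A *hub* is a tree in $\mathcal G$, not necessarily induced, on $2\Delta+2$ distinct vertices. It consists of a center $o$, paths $o-u_j-w_j$ for $1\le j\le\Delta$, and one further edge $w_1-z$. Its *counter arcs* are
$$b_0=(o,u_1),\qquad b_1=(w_1,z),\qquad b_j=(u_j,w_j)\quad(2\le j\le\Delta).$$
No two of these arcs share a vertex.

**Theorem 3.1.** If $\mathcal G$ contains $k\ge1$ vertex-disjoint hubs, then
$$\left(\frac N{200n}\right)^{1/(\Delta+1)}\le\kappa(\mathcal M_L(\mathcal G))\le c\left\lceil\left(\frac Nk\right)^{1/(\Delta+1)}\right\rceil,$$
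where $c$ depends only on $q$ and $\Delta$.

*Proof.* The lower bound follows from (2), since the following distributions are locally Markov.

**(E4)** Any distribution supported in a fixed storage code of size $N$.

For the upper bound, let $P\in\mathcal M_L(\mathcal G)$. Choose kernels $K_v$ such that
$$P(x)=P(x_{\mathbf V\setminus\{v\}})\,K_v(x_v\mid x_{\mathrm{ne}(v)})\qquad\text{for all }x,\tag{5}$$
taking any distribution for $K_v$ at null contexts. Let $f_v(x_{\mathrm{ne}(v)})$ be the least value to which $K_v$ gives positive probability. The set
$$\Phi=\{x:x_v=f_v(x_{\mathrm{ne}(v)})\text{ for all }v\}$$
is a storage code, so $|\Phi|\le N$. Our program reduces $x$ to a point of $\Phi$, computes the rank of that point, and looks up its probability.

A *round* is one traversal of the tour. The token has a bounded number of states, recording the task of the round and a flag or carry. The root selects the next task at the start of each round. Vertices update their registers only on their first departure in a round, and we order them by these departures. Hubs are ordered by their centers. After an *idle* round, in which no register changes, every vertex knows the present registers of its neighbors. Multipliers not mentioned below equal $1$.

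Each register holds a value in $\{0,\dots,q-1\}$, initially $x_v$, and one bit. The bit of a center says whether its hub is *open*; initially only the first hub is open. Put $B=\lceil(N/k)^{1/(\Delta+1)}\rceil$. On a counter arc, a message other than $\checkmark$ with a non-zero stamp also contains a *digit* in $\{0,\dots,B-1\}$. Unless told otherwise, the sender copies this digit from the old message on the same arc, using $0$ if there is none. If hub $i$ is open and has digits $d_0,\dots,d_\Delta$, the *count* is
$$(i-1)B^{\Delta+1}+\sum_{j=0}^\Delta d_jB^j.\tag{6}$$

*Reduction.* Alternate idle rounds with rounds of the following kind. The first vertex $v$ whose value $x_v$ differs from $f_v(x_{\mathrm{ne}(v)})$ replaces it by $f_v(x_{\mathrm{ne}(v)})$ and charges
$$\frac{K_v(x_v\mid x_{\mathrm{ne}(v)})}{K_v(f_v(x_{\mathrm{ne}(v)})\mid x_{\mathrm{ne}(v)})}.$$
It also sets the flag, so that no later vertex acts in that round. The phase ends when no vertex acts.

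By (5), the probability of the input always equals the product of the multipliers so far times the probability of the present configuration. If a multiplier is zero, the value of the run is therefore correct whatever follows. Otherwise each replacement lowers a coordinate, and the phase ends at some $x^*\in\Phi$. It remains to charge $P(x^*)$.

*Ranking.* Read the register values as an integer in base $q$, least significant digit first. In one round the token subtracts $1$, carrying the borrow. If the borrow survives, the integer was zero and the phase ends. Otherwise an idle round and a testing round decide whether the new configuration lies in $\Phi$. If it does, the count is increased by one as described next. The subtraction is then repeated.

To increase the count, first spend four rounds in which every non-central hub vertex copies the bit last reported by its parent in the hub. Each hub vertex now knows whether its hub is open. Then spend $\Delta+1$ rounds adding the carry, initially $1$, to the digits on $b_0,\dots,b_\Delta$ of the open hub in turn. If the carry survives, one more round closes this hub and opens the next.

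At the end of the phase, the count is the rank of $x^*$, that is, the number of smaller elements of $\Phi$. The rank is less than $N\le kB^{\Delta+1}$, so the last hub never overflows.

*Look-up.* In the final round the center $o$ of the open hub sends $\checkmark$ along $b_0$. Whenever the previous arc of a stage is the arc $b_0$ of a hub and carries $\checkmark$, define the note to be the digit on that hub's arc $b_1$, or $0$ if there is none. This is permitted because the holder $u_1$ is adjacent to $w_1$. All other notes are empty.

Let $\xi$ be the stage at which $o$ sends $\checkmark$. The digits $d_0,d_2,\dots,d_\Delta$ appear in $\xi_{[o]}$, and $d_1=\nu(\xi^+)$. The multiplier may therefore be any function of the count (6). Take it to be the probability under $P$ of the element of $\Phi$ with that rank, or $0$ if there is no such element. The program then evaluates $P$.

Finally we bound the width. Each vertex meets at most one counter arc, so $\xi_v$ takes $O(B)$ values. When the note is non-empty, the holder's counter arc carries $\checkmark$ and has no digit. Hence $(\xi_v,\nu(\xi))$ also takes $O(B)$ values. The constants depend only on $q$ and $\Delta$, and Theorem 2.3 completes the proof. □

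For a bipartite graph with matching number $\mu$, it is well known that $N=q^\mu$. Indeed, repeating one value across each edge of a maximum matching, and fixing the other coordinates, gives a storage code of this size. Conversely, a codeword is determined by its restriction to a vertex cover, and König's theorem provides a cover of size $\mu$.

For $m\ge6$, the lattice $\Lambda$ has $\Delta=4$ and $\mu=\lfloor n/2\rfloor$. Each $6\times6$ block contains a hub, so we may take $k=\lfloor m/6\rfloor^2$. The two bounds in Theorem 3.1 then agree within a constant factor.

### 3.5. $\kappa(\mathcal M_P(\Lambda))=\infty$

**(E5)** Three pairwise non-adjacent sites carry the same fair bit, and all other sites are constant.

After any two sites are removed, the remaining sites determine the whole configuration. So the distribution is pairwise Markov. It is not locally Markov, since each of the three sites has constant neighbors but depends on the other two. By Proposition 2.1 its cost is infinite. This completes the proof of Theorem 1.1.

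## 4. SUMMARY AND DISCUSSION

On a connected graph, the extra vertex used in [6] can always be replaced by extra values. The number of values needed separates the five classical models quantitatively, where examples such as that of Moussouris [10] show only that they differ.

Theorem 3.1 is sharp within a constant factor on any family of connected graphs of bounded degree with $\Omega(n)$ disjoint hubs. For the $d$-dimensional cubic lattice with $n=m^d$ sites, and any fixed $d\ge1$ and $q\ge2$, it gives
$$\kappa(\mathcal M_L)=\Theta\big((q^{n/2}/n)^{1/(2d+1)}\big).$$
In particular the cost is exponential even on a path. On these lattices the kernels of our extension have $O(q^{n/2})$ entries in total, whereas the full table for the kernel of $T$ has $q^n$ rows.

The resulting Gibbs samplers are irreducible, but we make no claim that they mix quickly. The ranking phase alone can take exponentially many steps.

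Three questions remain open. First, our bounds for $\mathcal M_E(\Lambda)$ place it strictly between its neighbors in the chain, but they do not decide whether its cost is polylogarithmic. Second, we have not found the constant in the exponent for $\mathcal M_G(\Lambda)$. Third, our extensions are only required to be locally Markov, and we do not know the cost when a globally Markov distribution must have a globally Markov extension.
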